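\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[colorlinks=false]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\uN}{\tilde u_N}
\newcommand{\pN}{\tilde \pi_N}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\curl}{curl}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Sharp Error Estimates for Deep Learning]{Sharp Error Estimates for Deep Learning Methods for the Navier-Stokes Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We bound the error of a neural network approximation of the incompressible Navier-Stokes equations in terms of its residuals, with constants independent of the network. In two dimensions, the estimate holds for every weak solution on every bounded Lipschitz domain. It needs no regularization term, no derivative of the boundary residual and no smallness assumption. In dimension $d=2,3$, we show that the estimate which an $L^r(0,T;L^q(\partial\Omega))$ boundary penalty, $q\ge2$, gives for the Stokes system remains valid for the Navier-Stokes equations if and only if $2/r+(d-1)/q\le1$. We also determine how much $L^4(0,T;H^1)$ regularization the mean-square loss needs for a loss $\eps^2$ to imply an error $O(\eps)$. The critical weight is of order $\eps^6$ for $d=2$ and $\eps^2$ for $d=3$.
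\end{abstract}

\maketitle

\section{Introduction}

Deep neural networks are now a common tool for solving partial differential equations. In the physics-informed approach \cite{RPK}, a network is trained by minimizing a loss function built from the residuals of the equation, the initial condition and the boundary condition. Training need not reach a global minimum, and it gives little control over the derivatives of the network. One therefore wants error estimates that involve only the attained value of the loss.

For the incompressible Navier-Stokes equations, the network is not divergence free and does not satisfy the boundary condition. Both defects destroy the cancellation of the nonlinear term in the energy identity. This paper studies how strongly they have to be penalized.

Our starting point is the main theorem of Biswas, Tian and Ulusoy \cite[Theorem 3.4]{BTU}. Let $u$ be a strong solution of the two dimensional no-slip problem, and let $\uN$ be a network with momentum residual $R$. Their theorem states that
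\begin{equation}\label{btu}
\begin{split}
&\|\uN\|^4_{L^4(0,T;H^{1/2}(\partial\Omega))}+\|\uN(0)-u_0\|_{L^2(\Omega)}^2+\|R\|^2_{L^2(\Omega\times(0,T))}\\
&\qquad+\|\nabla\cdot\uN\|^4_{L^4(0,T;L^2(\Omega))}+\lambda\|\uN\|^4_{L^4(0,T;H^1(\Omega))}\le\eps^2
\end{split}
\end{equation}
implies $\|\uN-u\|_{L^4(0,T;L^2(\Omega))}=O(\eps^{1/2}+\eps\lambda^{-1/4})$. The last term in \eqref{btu} is an a priori bound on the network, and it does not vanish at the true solution.

De Ryck, Jagtap and Mishra \cite{DJM} treat the mean-square loss on the torus. Their error bound is of the order of the fourth root of the loss, and its constant depends on the $C^1$ norm of the network. Recently, Liu, Li and Yang \cite{LLY} obtained an $L^\infty(0,T;L^2)$ estimate which is linear in the residuals, when these are small, and needs no regularization. For this they measure the boundary residual in $H^1(0,T;H^{1/2}(\partial\Omega))$ and the divergence in $H^1(0,T;L^2(\Omega))$. For linear equations, see \cite{ZMM}.

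We prove three main results. First, we show that the last term of \eqref{btu} can be deleted and that $H^{1/2}(\partial\Omega)$ can be replaced by $L^2(\partial\Omega)$. At the same time, the error is controlled in the stronger norm of $L^4(\Omega\times(0,T))$, linearly in the residuals, for weak solutions on Lipschitz domains. Second, we find the exact threshold for Lebesgue boundary penalties in two and three dimensions. For example, on a smooth domain the penalty $\int_0^T\!\int_{\partial\Omega}|\uN|^q$ gives the same estimate as for the Stokes system precisely when $q\ge d+1$. Third, for the mean-square loss with the regularization in \eqref{btu}, we obtain the rate $O(\eps)$ and find the smallest order of $\lambda$ for which it holds.

The upper bounds use ideas from the theory of very weak solutions. The representation of the Stokes flow by a stationary lifting is that of Farwig, Galdi and Sohr \cite{FGS} and Raymond \cite{Ray}. The splitting into this flow and a part of finite energy appears in \cite{FKS}. On smooth domains, the sufficiency part of our second result is close to the small data theory of \cite{FGS}. Bai, Li and Su \cite{BLS} recently constructed very weak solutions on a class of domains which includes those with small Lipschitz constants. We reach all Lipschitz domains by using the linear estimates of \cite{FKV,MW,Shen,KW,Tol,GT}. The counterexamples are based on moving a compactly supported steady vortex through the wall with a potential flow. This use of potential flows, and of a fast time scale on which viscosity is a perturbation, is borrowed from the controllability work of Coron \cite{Cor1,Cor2} and Glass \cite{Gla}. The three dimensional vortex is due to Gavrilov \cite{Gav}. As in \cite{BTU}, all losses are exact integrals; we do not study quadrature or optimization errors.

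Section \ref{sec:prelim} describes the networks, and Section \ref{sec:main} states the results. The error estimates are proved in Section \ref{sec:upper} and their sharpness in Section \ref{sec:lower}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Neural Networks}
Let $\mathscr F_N$ be the class of feedforward networks with activation function $\tanh$, an affine output layer and at most $N$ parameters. The input is $(x,t)\in\R^{d+1}$. The output is a pair $(\uN,\pN)\in\R^d\times\R$, representing velocity and pressure. By a \emph{network} we mean an element of $\bigcup_N\mathscr F_N$. No bound is imposed on the weights.

\subsection{Function Approximation}
Apart from their smoothness, we use only the following property of networks; see \cite[Theorem 4.1]{Pin}.

\begin{theorem}\label{thm:dense}
Let $K\subset\R^{d+1}$ be compact and let $F$ be an $\R^{d+1}$-valued function which is smooth near $K$. Then there are networks converging to $F$ uniformly on $K$, together with all derivatives of order at most two.
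\end{theorem}

\section{Main results}\label{sec:main}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain, and let $0<T<\infty$. The norms of $L^p(\Omega)$ and $L^r(0,T;L^p(\Omega))$ are written $\|\cdot\|_p$ and $\|\cdot\|_{r,p}$. The corresponding norms on $\partial\Omega$ are written $|\cdot|_p$ and $|\cdot|_{r,p}$. As usual, $H$ and $V$ are the closures in $L^2(\Omega)$ and $H^1(\Omega)$ of the divergence free fields in $C_c^\infty(\Omega)$.

For $u_0\in L^2(\Omega)$ and $f\in L^2(\Omega\times(0,T))$, consider the Navier-Stokes equations
\begin{equation}\label{nse}
\begin{split}
\partial_tu-\Delta u+u\cdot\nabla u+\nabla\pi&=f,\qquad \nabla\cdot u=0,\\
u|_{\partial\Omega}&=u_b,\qquad u(0)=u_0.
\end{split}
\end{equation}
The no-slip condition is $u_b=0$. A \emph{weak solution} is a divergence free field $u\in L^\infty(0,T;L^2)\cap L^2(0,T;H^1)$ with trace $u_b$ such that, for all $\varphi\in V$ and almost all $t$,
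\[
(u(t),\varphi)+\int_0^t(\nabla u-u\otimes u,\nabla\varphi)\,d\tau=(u_0,\varphi)+\int_0^t(f,\varphi)\,d\tau .
\]
The residuals of a network are
\begin{gather*}
R=\partial_t\uN-\Delta\uN+\uN\cdot\nabla\uN+\nabla\pN-f,\qquad h=\nabla\cdot\uN,\\
g=\uN|_{\partial\Omega}-u_b,\qquad w_0=\uN(0)-u_0,
\end{gather*}
and its mean-square loss is
\[
J=\|R\|_{2,2}^2+\|w_0\|_2^2+\|h\|_{2,2}^2+|g|_{2,2}^2 .
\]

\subsection{Error estimate without regularization}
In two dimensions, every weak solution lies in $L^4(\Omega\times(0,T))$ by Ladyzhenskaya's inequality. We set
\[
\eta=\|R\|_{2,2}+\|w_0\|_2+\|h\|_{4,2}+|g|_{4,2}.
\]

\begin{theorem}\label{thm:main}
Let $d=2$, let $u$ be a weak solution of \eqref{nse}, and put $M=\|u\|_{4,4}$. There is $C=C(\Omega,T)$ such that every network satisfies
\begin{equation}\label{main1}
\|\uN-u\|_{4,4}\le C\eta\,e^{C(M^4+\eta^4)}.
\end{equation}
Moreover, for every $L>0$ there is $C_1=C_1(\Omega,T,M,L)$ such that
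\begin{equation}\label{main2}
\|\uN-u\|_{2,4}\le C_1J^{1/2}\qquad\text{whenever }\eta\le L.
\end{equation}
\end{theorem}

\begin{remark}
Let $\eps\le1$. Condition \eqref{btu} implies $\eta\le C\eps^{1/2}$. Hence it implies $\|\uN-u\|_{4,4}=O(\eps^{1/2})$ uniformly in $\lambda\ge0$, which contains the theorem of \cite{BTU}. The condition $\eta^2\le\eps^2$ gives $\|\uN-u\|_{4,4}=O(\eps)$. The condition $J+\|h\|_{4,2}^4+|g|_{4,2}^4\le\eps^2$ gives $\|\uN-u\|_{2,4}=O(\eps)$.

None of these rates can be improved. Take $u=0$ and approximate the velocity $a(t)e_1$ and the pressure $-a'(t)x_1$, where $a(0)=0$. Only the boundary residual of this pair is nonzero, and both it and the error are proportional to $|a(t)|$. The same example shows that $\eta$ does not control the error in $L^r(0,T;L^2)$ for any $r>4$.
\end{remark}

In the reverse direction, these losses can be made arbitrarily small, although $u$ need not have square integrable second derivatives.

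\begin{theorem}\label{thm:converse}
Let $d=2$, $u_b=0$ and $u_0\in H$. For every $\eps>0$ there is a network with $\eta+J^{1/2}\le\eps$.
\end{theorem}

\subsection{The sharp boundary penalty}
For $2\le q<\infty$, define $p=p(q)$ and $m=m(q)$ by
\begin{equation}\label{exps}
p=\frac{dq}{d-1},\qquad\frac1m=\frac1p+\frac1d,
\end{equation}
and put $p_0=p(2)=2d/(d-1)$. For $1<r<\infty$, let
\[
\eta_{r,q}=|g|_{r,q}+\|h\|_{r,m}+\rho,\qquad\rho=\|w_0\|_p+\|R\|_{2,p}.
\]
The linear theory recalled in Section \ref{sec:frame} provides a number $q_\Omega\in(2,\infty]$, with $q_\Omega=\infty$ if $\partial\Omega$ is smooth. For the Stokes system and $2\le q<q_\Omega$, one has $\|\uN-u\|_{r,p}\le C\eta_{r,q}$ for \emph{every} $r\in(1,\infty)$; this is Lemma \ref{lem:dec} without the nonlinear term. The next theorem says when this estimate survives the nonlinearity.

\begin{theorem}\label{thm:threshold}
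Let $d\in\{2,3\}$, $1<r<\infty$ and $2\le q<\infty$.
\begin{enumerate}
\item[(i)] Assume that $q<q_\Omega$ and
\begin{equation}\label{crit}
\frac2r+\frac{d-1}q\le1 .
\end{equation}
Let $u\in L^r(0,T;L^p)$ be a weak solution. There are $\eta_0,C>0$, depending only on $\Omega,T,r,q$ and $\|u\|_{r,p}$, such that every network with $\eta_{r,q}\le\eta_0$ satisfies
\[
\|\uN-u\|_{r,p}\le C\eta_{r,q},\qquad\|\uN-u\|_{2,p_0}\le CJ^{1/2}.
\]
If equality holds in \eqref{crit} and $r\ge d$, then $\rho$ may be replaced by $\|w_0\|_d+\|R\|_{2,2}$.
\item[(ii)] Assume that \eqref{crit} fails, and let $f$, $u_0$, $u_b$ and $u$ be zero. There is a sequence of networks along which $R$, $h$ and $w_0$ tend to zero uniformly and
\[
|g|_{r,q}\to0,\qquad\text{but}\qquad\|\uN-u\|_{r,p}\to\infty .
\]
\end{enumerate}
\end{theorem}

For $r=q$, condition \eqref{crit} reads $q\ge d+1$. Thus, on a smooth planar domain, the quantity $|g|_{3,3}+\|h\|_{3,3/2}+\|w_0\|_2+\|R\|_{2,2}$, when small, controls the error in $L^3(0,T;L^6)$ for every weak solution. For $d=q=2$, the condition reads $r\ge4$, which is the exponent in Theorem \ref{thm:main}. Since $q_\Omega>2$, part (i) also applies to every Lipschitz domain in $\R^3$, with $q$ slightly above $2$ and $r$ large.

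\subsection{The sharp regularization weight}
Finally, we combine the mean-square loss with the regularization in \eqref{btu}, and consider networks satisfying
\begin{equation}\label{reg}
J+\lambda\|\uN\|^4_{L^4(0,T;H^1(\Omega))}\le\eps^2 .
\end{equation}
Put $\gamma=6$ if $d=2$, and $\gamma=2$ if $d=3$.

\begin{theorem}\label{thm:weight}
\begin{enumerate}
\item[(i)] Let $u\in L^4(0,T;H^1)$ be a weak solution. There are $\kappa,\eps_0,C>0$, depending only on $\Omega$, $T$ and $\|u\|_{L^4(0,T;H^1)}$, such that \eqref{reg} with $0<\eps\le\eps_0$ and $\lambda\ge\kappa\eps^\gamma$ implies
\[
\|\uN-u\|_{2,p_0}\le C\eps .
\]
If $d=3$, any $\kappa>0$ is allowed, with $C$ depending on $\kappa$.
\item[(ii)] Let $f$, $u_0$, $u_b$ and $u$ be zero, and let $0\le\lambda=\lambda(\eps)=o(\eps^\gamma)$. Then the supremum of $\eps^{-1}\|\uN-u\|_{2,p_0}$ over all networks satisfying \eqref{reg} tends to infinity as $\eps\to0$.
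\end{enumerate}
\end{theorem}

The negative statements concern the norms $\|\cdot\|_{r,p}$ and $\|\cdot\|_{2,p_0}$, which scale like the boundary penalties. We do not determine the thresholds for weaker error norms.

\section{Error Estimates: Proofs of Main Theorems}\label{sec:upper}

\subsection{Functional analytic framework}\label{sec:frame}
Let $\PP$ be the orthogonal projection of $L^2(\Omega)$ onto $H$. Let $A$ be the Stokes operator, defined by the form $(\nabla v,\nabla\varphi)$ on $V$, and let $S(t)=e^{-tA}$. A prime on an exponent denotes its H\"older conjugate. We need two known results.

\begin{proposition}\label{prop:semi}
There is $p_\Omega\in(p_0,\infty]$, with $p_\Omega=\infty$ if $\partial\Omega$ is smooth, such that the following hold for $p_\Omega'<a\le b<p_\Omega$ and $1<s<\infty$. The projection $\PP$ is bounded on $L^a(\Omega)$. For $j=0,1$ and $0<t\le T$,
\begin{equation}\label{smooth}
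\|\nabla^jS(t)\PP\varphi\|_b\le Ct^{-\frac j2-\frac d2(\frac1a-\frac1b)}\|\varphi\|_a .
\end{equation}
The solution of $\partial_t\xi+A\xi=\PP F$, $\xi(0)=0$, satisfies
\begin{equation}\label{maxreg}
\|A\xi\|_{s,a}\le C\|F\|_{s,a}.
\end{equation}
\end{proposition}

For $d=2$, see \cite[(1.3), Corollary 1.4 and Theorem 1.6]{GT}. For $d=3$, see \cite{FMM,Shen,KW,Tol}. For smooth domains, see \cite{Giga85,GS}. We define $q_\Omega=(d-1)p_\Omega/d$.

\begin{proposition}\label{prop:dir}
Let $2\le q<\infty$ and $p=p(q)$. If $v\in H^1(\Omega)$ is divergence free and $(\nabla v,\nabla\varphi)=0$ for all $\varphi\in V$, then $\|v\|_p\le C|v|_q$.
\end{proposition}

Indeed, for $d=2,3$ and $2\le q<\infty$, the Dirichlet problem for the stationary Stokes system with $L^q$ data of zero total flux is uniquely solvable with the estimate $|v^*|_q\le C|v|_q$. Here $v^*$ is the nontangential maximal function; see \cite{FKV} and, in this generality, \cite{MW}. This solution agrees with the variational one for data in $H^1(\partial\Omega)$, by the regularity estimate in the same references, and hence for data in $H^{1/2}(\partial\Omega)$ by density. It remains to apply the standard inequality $\|v\|_{dq/(d-1)}\le C|v^*|_q$.

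We call $(\sigma,b)$ a \emph{Serrin pair} if $d<b<\infty$ and $2/\sigma+d/b=1$. In that case $\sigma>2$. By the Gagliardo-Nirenberg inequality, every weak solution belongs to $L^{2b/d}(0,T;L^{2b/(b-2)})$. If it also belongs to $L^\sigma(0,T;L^b)$, then $u\otimes u\in L^2(\Omega\times(0,T))$. Each solution in our theorems lies in such a space, and we assume this from now on.

\subsection{Stokes decomposition}
The argument of \cite{BTU} is based on the Hodge decomposition of $\uN$. In general, only the normal component of $\PP\uN$ vanishes on the boundary. We therefore use a decomposition which also removes the tangential component.

Let $w=\uN-u$. For $\varphi\in V$, integration by parts gives
\begin{equation}\label{erroreq}
\frac d{dt}(w,\varphi)+(\nabla w,\nabla\varphi)=(R,\varphi)+\langle\mathcal N,\varphi\rangle,
\end{equation}
with initial value $(w_0,\varphi)$. Here $\mathcal N\in L^2(0,T;V')$ is defined by
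\begin{equation}\label{defN}
\langle\mathcal N,\varphi\rangle=(\uN\otimes\uN-u\otimes u,\nabla\varphi)+(h\uN,\varphi).
\end{equation}
Let $z\in C([0,T];H)\cap L^2(0,T;V)$, with $\partial_tz\in L^2(0,T;V')$, be the solution of the linear problem
\begin{equation}\label{defz}
\partial_tz+Az=\PP R+\mathcal N,\qquad z(0)=\PP w_0 .
\end{equation}

\begin{lemma}\label{lem:dec}
Let $2\le q<q_\Omega$ and $1<s<\infty$, and let $p,m$ be given by \eqref{exps}. Then $y=w-z$ satisfies
\[
\|y\|_{s,p}\le C\big(|g|_{s,q}+\|h\|_{s,m}\big).
\]
The same holds on every interval $(0,t)\subset(0,T)$, with the same constant.
\end{lemma}

\begin{proof}
By the Lax-Milgram lemma, there is a unique $E\in L^2(0,T;H^1)$ such that, for almost all $t$,
\[
w-E\in V,\qquad(\nabla E,\nabla\varphi)=0\quad\text{for all }\varphi\in V.
\]
In particular, $\nabla\cdot E=h$ and $E|_{\partial\Omega}=g$.

Fix $t$, extend $h$ by zero, and put $E_1=\nabla(\Phi*h)$, where $\Phi$ is the fundamental solution of $\Delta$. By the Calder\'on-Zygmund theorem, $E_1\in H^1(\Omega)$ and $\|E_1\|_{W^{1,m}(\Omega)}\le C\|h\|_m$. Since $1<m<d$, the Sobolev and trace inequalities give $\|E_1\|_p+|E_1|_q\le C\|h\|_m$. We have $\nabla\cdot E_1=h$. For divergence free $\varphi\in C_c^\infty(\Omega)$, we also have $(\nabla E_1,\nabla\varphi)=-(E_1,\Delta\varphi)=0$. Thus Proposition \ref{prop:dir} applies to $E-E_1$, and
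\begin{equation}\label{estE}
\|E\|_p\le C\big(|g|_q+\|h\|_m\big).
\end{equation}

Let $\xi$ solve $\partial_t\xi+A\xi=\PP E$, $\xi(0)=0$. We claim that
\begin{equation}\label{repr}
y=(I-\PP)E+A\xi .
\end{equation}
Since $z$ and $w-E$ lie in $H$, we have $(I-\PP)y=(I-\PP)E$. Next, let $A\varphi=\mu\varphi$. Then
\[
(\nabla w,\nabla\varphi)=(\nabla(w-E),\nabla\varphi)=\mu(w-E,\varphi).
\]
By \eqref{erroreq} and \eqref{defz}, the function $Y=(y,\varphi)$ solves $\dot Y+\mu Y=\mu(E,\varphi)$, $Y(0)=0$. So does $(A\xi,\varphi)=\mu(\xi,\varphi)$. The eigenfunctions of $A$ form a basis of $H$, so \eqref{repr} follows. The lemma is now a consequence of \eqref{estE}, \eqref{maxreg} and the boundedness of $\PP$ on $L^p$.
\end{proof}

\subsection{Proofs}
We first establish a Gronwall lemma and a conditional error estimate.

\begin{lemma}\label{lem:gron}
Let $1<s,\sigma<\infty$ and $1/s+1/\sigma<1$. Let $X,k\in L^s(0,T)$ and $a\in L^\sigma(0,T)$ be nonnegative, and suppose that almost everywhere
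\[
X(t)\le k(t)+\int_0^t(t-\tau)^{\frac1\sigma-1}a(\tau)X(\tau)\,d\tau .
\]
Then $\|X\|_{L^s}\le C\exp(C\|a\|_{L^\sigma}^\sigma)\|k\|_{L^s}$, where $C=C(s,\sigma)$.
\end{lemma}

\begin{proof}
Let $1/s_1=1/s+1/\sigma$. By the Hardy-Littlewood-Sobolev inequality, convolution with $|t|^{1/\sigma-1}$ maps $L^{s_1}(\R)$ to $L^s(\R)$; let $C_0$ be its norm. Divide $(0,T)$ into $n\le1+(2C_0\|a\|_{L^\sigma})^\sigma$ consecutive intervals $I_j$ with $C_0\|a\|_{L^\sigma(I_j)}\le1/2$. Put $X_j=\|X\|_{L^s(I_j)}$ and $\Sigma_j=X_1+\dots+X_j$. On $I_j$, only $I_1,\dots,I_j$ contribute to the integral. H\"older's inequality therefore gives $X_j\le\|k\|_{L^s}+\Sigma_j/2$. Hence $\Sigma_j\le2\Sigma_{j-1}+2\|k\|_{L^s}$, and $\Sigma_n\le2^{n+1}\|k\|_{L^s}$.
\end{proof}

The contribution of the initial and momentum residuals to $z$ is
\[
\ell(t)=S(t)\PP w_0+\int_0^tS(t-\tau)\PP R(\tau)\,d\tau .
\]

\begin{lemma}\label{lem:cond}
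Let $2\le q<q_\Omega$, with $p,m$ as in \eqref{exps}. Let $(\sigma,b)$ be a Serrin pair with $b\ge p$, and let $2\le s<\infty$. If $u\in L^\sigma(0,T;L^b)\cap L^s(0,T;L^p)$, then
\begin{equation}\label{cond1}
\|w\|_{s,p}\le Ce^{C(\|u\|_{\sigma,b}^\sigma+\|w\|_{\sigma,b}^\sigma)}\big(|g|_{s,q}+\|h\|_{s,m}+\|\ell\|_{s,p}\big).
\end{equation}
In particular, for any Serrin pair with $b\ge p_0$ and any weak solution $u\in L^\sigma(0,T;L^b)$,
\begin{equation}\label{cond2}
\|w\|_{2,p_0}\le Ce^{C(\|u\|_{\sigma,b}^\sigma+\|w\|_{\sigma,b}^\sigma)}J^{1/2}.
\end{equation}
The constants depend only on $\Omega$, $T$ and the exponents. Both estimates hold on every interval $(0,t)\subset(0,T)$ with the same constants.
\end{lemma}

\begin{proof}
Define $c$ and $c^*$ by
\[
\frac1c=1-\frac1p-\frac1b,\qquad\frac1{c^*}=\frac1c-\frac1d=1-\frac1m-\frac1b .
\]
Since $b\ge p\ge p_0$, we have $p'\le c\le d\le p_0$. Since $b>d$, the equality $c=d$ occurs only if $d=2$ and $p=b=4$.

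Let $\varphi\in L^2(\Omega)$ with $\|\varphi\|_{p'}\le1$, and let $\psi=S(t)\PP\varphi\in V$. We claim that
\begin{equation}\label{kernel}
\|\nabla\psi\|_c+\|\psi\|_{c^*}\le Ct^{-\frac12-\frac d{2b}}=Ct^{\frac1\sigma-1}.
\end{equation}
The bound for $\nabla\psi$ is \eqref{smooth}. If $c<d$, the bound for $\psi$ follows by the Sobolev inequality. In the remaining case $c^*=\infty$, and the Gagliardo-Nirenberg inequality and \eqref{smooth} give
\[
\|\psi\|_\infty\le C\|\psi\|_4^{1/2}\|\nabla\psi\|_4^{1/2}\le Ct^{-1/4}t^{-1/2}.
\]
This proves \eqref{kernel}.

Since $\uN\otimes\uN-u\otimes u=\uN\otimes w+w\otimes u$, H\"older's inequality and \eqref{kernel} yield
\[
|\langle\mathcal N(\tau),S(t-\tau)\PP\varphi\rangle|\le(t-\tau)^{\frac1\sigma-1}a(\tau)X(\tau),
\]
where $a=C(\|u\|_b+\|w\|_b)\in L^\sigma(0,T)$ and $X=\|w\|_p+\|h\|_m\in L^s(0,T)$. Duhamel's formula for \eqref{defz} reads
\[
(z(t)-\ell(t),\varphi)=\int_0^t\langle\mathcal N(\tau),S(t-\tau)\PP\varphi\rangle\,d\tau .
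\]
Take the supremum over $\varphi$ and recall that $w=y+z$. We find that $X$ satisfies the hypothesis of Lemma \ref{lem:gron} with $k=\|y\|_p+\|\ell\|_p+\|h\|_m$. Together with Lemma \ref{lem:dec}, this proves \eqref{cond1}.

For \eqref{cond2}, take $q=s=2$. Then $m<2$ and $H^1(\Omega)\subset L^{p_0}(\Omega)$. The energy estimate for the Stokes system gives $\|\ell\|_{2,p_0}\le C\|\nabla\ell\|_{2,2}\le C(\|w_0\|_2+\|R\|_{2,2})$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Lemma \ref{lem:dec}, with $q=2$, $p=s=4$ and $m=4/3$, gives $\|y\|_{4,4}\le C\eta$. Put $v=u+y$, so that $\uN=v+z$. Put also $\beta=\|u\|_4+\|y\|_4$, so that $\|\beta\|_{L^4(0,T)}\le M+C\eta$. We have
\[
\uN\otimes\uN-u\otimes u=z\otimes z+(v\otimes z+z\otimes v)+(v\otimes y+y\otimes u).
\]
Test \eqref{defz} with $z$. Since $z\in V$, the term $(z\otimes z,\nabla z)$ vanishes, and
\begin{align*}
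\frac12\frac d{dt}\|z\|_2^2+\|\nabla z\|_2^2\le{}&\|R\|_2\|z\|_2+2\beta\big(\|z\|_4+\|y\|_4\big)\|\nabla z\|_2\\
&+\|h\|_2\|z\|_4^2+\beta\|h\|_2\|z\|_4 .
\end{align*}
We use $\|z\|_4^2\le C\|z\|_2\|\nabla z\|_2$ in the second and third terms, and $\|z\|_2+\|z\|_4\le C\|\nabla z\|_2$ in the first and last. By Young's inequality,
\[
\frac d{dt}\|z\|_2^2+\|\nabla z\|_2^2\le C\big(\beta^4+\|h\|_2^2\big)\|z\|_2^2+C\|R\|_2^2+C\beta^2\big(\|y\|_4^2+\|h\|_2^2\big).
\]
The coefficient of $\|z\|_2^2$ has integral at most $C(1+M^4+\eta^4)$. By the Cauchy-Schwarz inequality, the other terms on the right have integral at most $C(1+M^2+\eta^2)\eta^2$. Since $\|z(0)\|_2\le\eta$, Gronwall's inequality gives
\[
\sup_{[0,T]}\|z\|_2^2+\|\nabla z\|_{2,2}^2\le C\eta^2e^{C(M^4+\eta^4)}.
\]
The left side controls $\|z\|_{4,4}^2$ by Ladyzhenskaya's inequality. This proves \eqref{main1}. Inserting \eqref{main1} into \eqref{cond2}, with $\sigma=b=4$, proves \eqref{main2}.
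\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:converse}}]
Let $\mathcal X=H^1(0,T;L^2(\Omega))\cap L^2(0,T;H^2(\Omega))$. By extension, mollification and Theorem \ref{thm:dense}, networks are dense in $\mathcal X\times L^2(0,T;H^1)$. The functionals $\eta$ and $J$ are continuous on this space, because $\mathcal X$ embeds in $C([0,T];H^1)\cap L^2(0,T;L^\infty)$. Hence Theorem \ref{thm:main} holds for all pairs in this space. As $J^{1/2}\le C\eta$, it suffices to find such pairs with $\eta\to0$.

Extend $f$ by zero, and let $u$ be the Leray solution on $(0,2T)$. Choose smooth bounded domains $\Omega_k$ with $\overline\Omega\subset\Omega_k\subset\{\operatorname{dist}(x,\Omega)<1/k\}$. Choose divergence free fields $u_{0,k}\in C_c^\infty(\Omega)$ converging to $u_0$ in $L^2$. Let $(u_k,\pi_k)$ be the strong solution of the no-slip problem in $\Omega_k\times(0,2T)$ with data $u_{0,k}$ and $f$; see \cite[Chapter III]{Tem}. Its restriction to $\Omega$ has the required regularity, and its residuals satisfy $R=0$, $h=0$ and $\|w_0\|_2\to0$.

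Extend $u$ and $u_k$ by zero to $\R^2$. The energy equality bounds $u_k$ in $L^\infty(0,2T;L^2)\cap L^2(0,2T;H^1)$. With $D=\R^2\setminus\overline\Omega$, the trace and H\"older inequalities give
\begin{equation}\label{exttrace}
|u_k|_2^2\le C\|u_k\|_{L^2(D)}\|u_k\|_{H^1(D)},\qquad\|u_k\|_{L^2(D)}\le|\Omega_k\setminus\Omega|^{1/4}\|u_k\|_{L^4(\R^2)}.
\end{equation}
Thus, on $(0,2T)$, $\eta$ stays bounded and $J\to0$. By \eqref{main2} and \eqref{exttrace}, $u_k\to u$ in $L^2(\R^2\times(0,2T))$. It follows that $\nabla u_k\rightharpoonup\nabla u$ weakly in that space. The energy equality implies
\[
\int_0^{2T}(2T-t)\|\nabla u_k\|_{L^2}^2\,dt=T\|u_{0,k}\|_{L^2}^2+\int_0^{2T}\Big((2T-t)(f,u_k)-\frac12\|u_k\|_{L^2}^2\Big)dt,
\]
and the same identity holds for $u$. The right sides converge, so $\nabla u_k\to\nabla u$ strongly in $L^2(\R^2\times(0,T))$. In particular $u_k\to0$ in $L^2(0,T;H^1(D))$. The first inequality in \eqref{exttrace} now gives $|u_k|_{4,2}\to0$.
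\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:threshold}(i)}]
By \eqref{smooth}, we have $\|\ell\|_{r,p}\le C\rho$. Since $(d-1)/q=d/p$, condition \eqref{crit} gives a Serrin pair $(\sigma,p)$ with $2<\sigma\le r$. Let $t_*$ be the largest $t\le T$ such that $\|w\|_{L^r(0,t;L^p)}\le1$. Apply \eqref{cond1} on $(0,t_*)$, with $s=r$ and $b=p$. We obtain
\[
\|w\|_{L^r(0,t_*;L^p)}\le C\eta_{r,q},
\]
where $C$ depends only on $\Omega,T,r,q$ and $\|u\|_{r,p}$. If $C\eta_0<1$, continuity forces $t_*=T$. This proves the first estimate, and the second then follows from \eqref{cond2}.

Now suppose that equality holds in \eqref{crit} and $r\ge d$. It is enough to show that $\|\ell\|_{r,p}\le C(\|w_0\|_d+\|R\|_{2,2})$. By \eqref{smooth}, the norm of $S(t)\PP:L^2\to L^p$ is at most $Ct^{-\theta}$, where
\[
\theta=\frac d4-\frac12+\frac1r<\frac12+\frac1r .
\]
So Young's convolution inequality bounds the term containing $R$. For the initial term we follow \cite{Giga86}. For $a$ near $d$, \eqref{smooth} shows that the sublinear map $\varphi\mapsto\|S(\cdot)\PP\varphi\|_p$ is of weak type $(a,r_a)$, where $1/r_a=\frac d2(\frac1a-\frac1p)$. Since $r_d=r\ge d$, it is of strong type $(d,r)$ by the Marcinkiewicz theorem.
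\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:weight}(i)}]
By \eqref{reg}, we have $J^{1/2}\le\eps$ and
\[
\|w\|_{L^4(0,T;H^1)}\le(\eps^2/\lambda)^{1/4}+\|u\|_{L^4(0,T;H^1)}.
\]
If $d=3$, then $H^1\subset L^6$, and the claim follows from \eqref{cond2} with $(\sigma,b)=(4,6)$.

If $d=2$, we use the Serrin pair $(8/3,8)$. Let $t_*$ be the largest $t\le T$ such that $\|w\|_{L^{8/3}(0,t;L^8)}\le1$. By \eqref{cond2}, $\|w\|_{L^2(0,t_*;L^4)}\le C\eps$. The inequality $\|w\|_8^2\le C\|w\|_4\|w\|_{H^1}$ and H\"older's inequality in time give
\[
\|w\|^2_{L^{8/3}(0,t_*;L^8)}\le C\|w\|_{L^2(0,t_*;L^4)}\|w\|_{L^4(0,T;H^1)}\le C\big((\eps^6/\lambda)^{1/4}+\eps\big).
\]
The right side is less than $1$ if $\kappa$ is large and $\eps_0$ is small. Hence $t_*=T$.
\end{proof}

\section{Sharpness: Proofs of Main Theorems}\label{sec:lower}

We construct flows which carry a steady vortex into $\Omega$. The boundary penalty is incurred essentially while the vortex enters. The error, on the other hand, accumulates for as long as the vortex survives.

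\subsection{Flows in the whole space}
Let $H^\infty=\bigcap_kH^k(\R^d)$. We call a field \emph{regular} if it is a smooth function of time with values in $H^\infty$. For $\nu\ge0$ and a regular force $F$, consider
\begin{equation}\label{whole}
\partial_tU+U\cdot\nabla U-\nu\Delta U+\nabla\Pi=F,\qquad\nabla\cdot U=0\qquad\text{in }\R^d .
\end{equation}
For divergence free data in $H^\infty$, there is a unique local regular solution, and it can be continued as long as its $H^3$ norm stays bounded. See \cite[Chapter 3]{MB}; a regular force only adds its norm to the energy estimates given there. The following consequence is standard.

\begin{lemma}\label{lem:stab}
Let $U$ be a regular solution of \eqref{whole} on $[0,K]$ with $\nu=0$. Let $Z_0\in H^\infty$ be divergence free, and let $\nu\ge0$. If $\|Z_0\|_{H^3}+\nu$ is small enough, then the solution $U_1$ with viscosity $\nu$, the same force and initial value $U(0)+Z_0$ exists on $[0,K]$, and
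\[
\sup_{[0,K]}\|U_1-U\|_{H^3}\le C(U,K)\big(\|Z_0\|_{H^3}+\nu\big).
\]
\end{lemma}

\begin{proof}
Up to a gradient, $Z=U_1-U$ satisfies
\[
\partial_tZ+(U+Z)\cdot\nabla Z+Z\cdot\nabla U-\nu\Delta Z=\nu\Delta U .
\]
Since $3>d/2+1$, the $H^3$ energy estimate gives
\[
\frac d{dt}\|Z\|_{H^3}\le C\big(\|U\|_{H^4}+\|Z\|_{H^3}\big)\|Z\|_{H^3}+C\nu\|U\|_{H^5}.
\]
Gronwall's inequality gives the stated bound as long as $\|Z\|_{H^3}\le1$. If $\|Z_0\|_{H^3}+\nu$ is small, this bound is less than $1$, so it holds on all of $[0,K]$.
\end{proof}

Every ball contains the support of a nonzero smooth steady solution of the unforced Euler equations. For $d=2$, one takes $\nabla^\perp\psi$ with $\psi$ smooth, radial and compactly supported. For $d=3$, this is the theorem of Gavrilov \cite{Gav}, after a translation and a dilation.

\subsection{Moving a vortex through the wall}

\begin{lemma}\label{lem:inject}
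Let $\Gamma\subset\{x_d>0\}$ be a nonempty open cone with vertex $0$. There exist a closed ball $B\subset\Gamma$, a nonzero smooth field $W$ supported in $B$, a number $c>0$ and a regular divergence free field $U$ on $\R^d\times\R$ such that:
\begin{enumerate}
\item[(a)] $U(t)=0$ for $t\le1/2$, and $U(t)=W$ for $t\ge2$;
\item[(b)] $F=\partial_tU+U\cdot\nabla U$ is curl free in $\{x_d>-c\}$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first move a vortex out of the half space, and then reverse time.

Let $B_0$ be the unit ball centered at $-3e_d$. Let $\chi\in C_c^\infty(B_0)$ be radial about this center, with integral $1$, and put
\[
Y=\chi e_d-\nabla\partial_d(\Phi*\chi).
\]
This is the Leray projection of $\chi e_d$ in $\R^d$, so $Y\in H^\infty$ and $\nabla\cdot Y=0$. Outside $B_0$, we have $Y(x)=-\nabla\partial_d\Phi(x+3e_d)$. Thus $Y$ is curl free there, and $Y_d(0)=(d-1)3^{-d}/|\mathbb S^{d-1}|>0$.

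Let $U_0(x,t)=-a(t)Y(x)$, where $0\le a\in C_c^\infty((0,1))$ has small positive integral. We choose this integral so small that every trajectory of $U_0$ has diameter at most $1/4$, and the trajectory starting at the origin ends in $\{x_d<0\}$. By continuity, there are $c\in(0,1)$ and a closed ball $B\subset\Gamma$ near the origin such that the trajectories starting in $B$ lie in $\{x_d<-2c\}$ for $t\ge1$. The field $U_0$ solves the Euler equations with force $G=\partial_tU_0+U_0\cdot\nabla U_0$, and $\curl G=0$ outside $B_0$.

Let $W_0\ne0$ be a smooth steady Euler flow supported in $B$. For small $\mu>0$, Lemma \ref{lem:stab} gives a regular Euler flow $U_1$ on $[0,2]$ with force $G$ and initial value $\mu W_0$. It differs from $U_0$ by $O(\mu)$ uniformly. By Gronwall's inequality, so do its trajectories. Fix $\mu$ so small that the trajectories of $U_1$ have diameter at most $1/2$, and those starting in $B$ lie in $\{x_d<-c\}$ for $1\le t\le2$.

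The vorticity $\omega=\curl U_1$ satisfies
\[
\partial_t\omega+U_1\cdot\nabla\omega=\omega\cdot\nabla U_1+\curl G,
\]
where the first term on the right is absent if $d=2$. Consider a trajectory which lies in $\{x_d>-c\}$ at some time $t\in[1,2]$. It starts outside $B$ and never meets $B_0$. Along it, $\omega$ solves a homogeneous linear differential equation with zero initial value. Therefore
\begin{equation}\label{irrot}
\curl U_1=0\qquad\text{in }\{x_d>-c\}\times[1,2].
\end{equation}

Near $t=0$ we have $G=0$, and so $U_1=\mu W_0$ by uniqueness. Extend $U_1$ by this value to $t<0$. Let $\zeta$ be smooth, with $\zeta=1$ on $(-\infty,1]$ and $\zeta=0$ on $[3/2,\infty)$. Put $U_2=\zeta(t)U_1$, extended by zero for $t>2$.

We check that $\partial_tU_2+U_2\cdot\nabla U_2$ is curl free in $\{x_d>-c\}$. For $t\le1$, it differs from $G$ by a gradient. For $t\ge1$, the field $U_2$ is curl free in this half space by \eqref{irrot}, and there $U_2\cdot\nabla U_2=\nabla|U_2|^2/2$. The lemma follows with $U(x,t)=-U_2(x,2-t)$ and $W=-\mu W_0$.
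\end{proof}

\begin{lemma}\label{lem:family}
Let $1<r<\infty$, $2\le q<\infty$, $p=p(q)$ and $\alpha=2/r+(d-1)/q-1$. There are $c_0,C_0>0$ with the following property. For every sufficiently large $K$ there are $\theta_K,C_K,\delta_K>0$ such that, for each $0<\delta<\delta_K$, the unforced Navier-Stokes equations with viscosity $1$ have a smooth solution $(v,\pi)$ near $\overline\Omega\times[0,T]$ with $v(0)=0$ and
\begin{equation}\label{family}
|v|_{r,q}\le C_0\theta_K\delta^\alpha,\qquad\|v\|_{r,p}\ge c_0K^{1/r}\theta_K\delta^\alpha,\qquad\|v\|^4_{L^4(0,T;H^1)}\le C_K\delta^{2d-6}.
\end{equation}
\end{lemma}

\begin{proof}
Place the origin at a point of $\overline\Omega$ where $x_d$ is smallest. Then $0\in\partial\Omega$ and $\Omega\subset\{x_d>0\}$. Since $\Omega$ is Lipschitz, it contains the part near the origin of an open cone $\Gamma$ with vertex $0$. Let $B,W,c,U,F$ be given by Lemma \ref{lem:inject}. For small $\delta$, the ball $B$ lies in $\Omega_\delta=\delta^{-1}\Omega$, so $W$ vanishes on $\partial\Omega_\delta$.

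The surface measure of $\partial\Omega_\delta$ in a unit cube is bounded independently of $\delta\le1$. Sum over the cubes $Q$ of the unit grid, and use $H^3(Q)\subset C(\overline Q)$ and $q\ge2$. This gives
\begin{equation}\label{unitrace}
\|Z\|_{L^q(\partial\Omega_\delta)}\le C\Big(\sum_Q\|Z\|_{H^3(Q)}^q\Big)^{1/q}\le C\|Z\|_{H^3(\R^d)},
\end{equation}
with $C$ independent of $\delta$.

Let $K\ge4$. By Lemma \ref{lem:stab}, we can fix $\nu=\nu(K)>0$ such that the solution $U^\nu$ of \eqref{whole} with force $F$ and zero initial value satisfies
\[
\sup_{[0,K]}\|U^\nu-U\|_{H^3}\le1/K .
\]
It vanishes for $t\le1/2$, and we extend it by zero to $t<0$. Since $U=W$ for $t\ge2$, \eqref{unitrace} gives
\begin{equation}\label{up}
\|U^\nu\|_{L^r(0,K;L^q(\partial\Omega_\delta))}\le C\|U\|_{L^r(0,2;H^3)}+CK^{\frac1r-1}\le C_0 .
\end{equation}
For large $K$, we also have $\|U^\nu(t)\|_{L^p(B)}\ge\frac12\|W\|_{L^p(B)}$ for $2\le t\le K$. Hence
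\begin{equation}\label{down}
\|U^\nu\|_{L^r(0,K;L^p(\Omega_\delta))}\ge c_0K^{1/r}.
\end{equation}
Here $c_0$ and $C_0$ depend neither on $K$ nor on $\delta$.

In the half space $\{x_d>-c\}$, the force $F$ is the gradient of a smooth function, which we absorb into the pressure. Thus $U^\nu$ solves the unforced equations there, and by local existence it does so slightly beyond the time $K$. For $K\nu\delta^2<T$, define
\[
v(x,t)=\frac1{\nu\delta}\,U^\nu\Big(\frac x\delta,\ K+\frac{t-T}{\nu\delta^2}\Big).
\]
With the pressure multiplied by $(\nu\delta)^{-2}$, this is a smooth unforced solution with viscosity $1$ near $\overline\Omega\times[0,T]$, and $v(0)=0$. Since $d/p=(d-1)/q$, the change of variables multiplies the norms in \eqref{up} and \eqref{down} by the same factor
\[
(\nu\delta)^{-1}(\nu\delta^2)^{1/r}\delta^{(d-1)/q}=\nu^{\frac1r-1}\delta^\alpha .
\]
This gives the first two estimates, with $\theta_K=\nu^{1/r-1}$. Finally, $\|v(t)\|_{H^1(\Omega)}\le C_K\delta^{d/2-2}$, and $v$ vanishes outside a time interval of length $K\nu\delta^2$. This gives the third.
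\end{proof}

\subsection{Proofs}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:threshold}(ii)}]
Here $\alpha>0$. We want to choose $\delta$ in Lemma \ref{lem:family} so that
\[
\theta_K\delta^\alpha=K^{-1/(2r)},\qquad\text{that is,}\qquad\delta^\alpha=K^{-1/(2r)}\nu^{1-1/r}.
\]
In the proof of that lemma, $\nu$ may be taken as small as we like. The only conditions on $\delta$ are $\delta\le1$, $\delta B\subset\Omega$ and $K\nu\delta^2<T$. Since $r>1$ and $\alpha>0$, our choice of $\delta$ tends to zero with $\nu$, so it is admissible for small $\nu$. We obtain smooth solutions $v_K$ with $R=0$, $h=0$, $w_0=0$ and
\[
|v_K|_{r,q}\le C_0K^{-1/(2r)},\qquad\|v_K\|_{r,p}\ge c_0K^{1/(2r)}.
\]
By Theorem \ref{thm:dense}, there is a network whose velocity and residuals differ from those of $v_K$ by at most $1/K$ on $\overline\Omega\times[0,T]$. Letting $K\to\infty$ completes the proof.
\end{proof}

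\begin{proof}[\textbf{Proof of Theorem \ref{thm:weight}(ii)}]
Apply Lemma \ref{lem:family} with $r=q=2$, so that $p=p_0$ and $\alpha=(d-1)/2$. Fix a large $K$. For small $\eps$, define $\delta$ by $\eps=2C_0\theta_K\delta^\alpha$. Then $\delta^{2d-6}$ is a constant multiple of $\eps^{2-\gamma}$, both for $d=2$ and for $d=3$. By \eqref{family}, the solution $v$ satisfies
\[
J+\lambda(\eps)\|v\|^4_{L^4(0,T;H^1)}\le\frac{\eps^2}4+C_K'\lambda(\eps)\eps^{2-\gamma}\le\frac{\eps^2}2
\]
for all sufficiently small $\eps$, while $\|v\|_{2,p_0}\ge c_0K^{1/2}\eps/(2C_0)$. By Theorem \ref{thm:dense}, for each such $\eps$ there is a network satisfying \eqref{reg} with
\[
\|\uN-u\|_{2,p_0}\ge\frac{c_0}{4C_0}K^{1/2}\eps .
\]
Since $K$ is arbitrarily large, the claim follows.
\end{proof}

\end{document}
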